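# The Price of Quantization in Frank-Wolfe: Optimal Rates on Every Constraint Set

Claude

*Autonomous unpublished manuscript*

## Abstract

How fast can a smooth convex function be minimized over a convex body $\mathcal K$ when every gradient arrives randomly rounded? For the $\ell_\infty$-normalized rounding of Quantized Frank-Wolfe (Zhang et al., 2019), the original guarantee after $T$ messages is $T^{-1/3}$, and methods that treat rounding as generic noise give $T^{-1/2}$. We determine the optimal rate for every $\mathcal K$, up to a factor $T^{o(1)}$, from the second differences of its support function. The rate is $T^{-1+o(1)}$ on all $\ell_p$ balls and $T^{-1/2}$ on the nuclear-norm ball, and every exponent in between occurs. With ternary messages in dimension at least three, the only polytopes that allow a rate better than $T^{-1/2}$ are the sums of a box and an $\ell_1$ ball. We also show that the original algorithm, with a random start and a different momentum weight, attains $\tilde O(T^{-1/2})$ on every body and $\tilde O(T^{-2/3})$ on $\ell_p$ balls.

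## 1 Introduction

The Frank-Wolfe (FW) method minimizes a smooth convex function at rate $O(1/T)$ with one linear minimization per step (Frank and Wolfe, 1956; Jaggi, 2013). Zhang et al. (2019) adapted it to distributed systems with limited bandwidth. In their Stochastic Quantized Frank-Wolfe (S-QFW), a master averages the workers' gradients, rounds the average at random, and broadcasts it. Additional workers reduce every source of noise except this last rounding. The proved rate is $O(T^{-1/3})$, the exponent of momentum-based stochastic FW (Mokhtari et al., 2020), which also appears in recent analyses (Chayti and Fakhouri, 2026).

The rate $T^{-1/2}$ can be obtained by other algorithms, using projections, inner loops (Lan and Zhou, 2016) or second-order corrections (Zhang et al., 2020). Matching lower bounds for quantized optimization use noisy gradients (Mayekar and Tyagi, 2020; Acharya et al., 2021), so they do not isolate the cost of rounding. Faster stochastic rates are known on curved sets when the gradient stays away from zero (Huang et al., 2017). None of these results gives more than $T^{-1/2}$ on the $\ell_1$ ball, the constraint in the experiments of Zhang et al. (2019). Encoders with memory recover $O(1/T)$ by sending different messages (Mishchenko et al., 2019; Nazykov et al., 2024).

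We keep the original memoryless encoder and ask how much its messages are worth. Consider
$$
f^*=\min_{x\in\mathcal K}f(x). \tag{1}
$$
In each of $T$ rounds, an algorithm chooses $x_t\in\mathcal K$ and receives a freshly rounded copy of $\nabla f(x_t)$. It then outputs a point of $\mathcal K$. This is what the workers of S-QFW observe when the master's average is exact. What is the smallest achievable error, and how does it depend on $\mathcal K$?

The $\ell_1$ ball shows why the set should matter. At a solution on its boundary, the gradient has magnitude $\|\nabla f\|_\infty$ on every coordinate of the support. The $\ell_\infty$-normalized encoder transmits exactly these coordinates without noise.

**Our contributions:** (i) We define a modulus $\omega$ of the set $\mathcal K$ and prove that the optimal error is $\omega(1/T)\,T^{o(1)}$. The lower bound holds for linear objectives, so smooth convex minimization has the same exponent as a single linear minimization. (ii) We compute the exponent for standard sets and for all polytopes. In particular, choosing the $\ell_\infty$ normalization over the $\ell_2$ normalization of Alistarh et al. (2017) doubles the exponent on the $\ell_1$ ball. (iii) We improve the exponent of S-QFW from $1/3$ to $1/2$ on every set, and to $2/3$ on $\ell_p$ balls when the master's average is exact. Table 1 summarizes these results.

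**Table 1:** Error after $T$ rounded gradients, omitting factors $T^{o(1)}$. The polytope rows are for ternary messages and $d\ge3$.

| Constraint set | Optimal rate | Our bound for S-QFW |
|---|---|---|
| $\ell_p$ ball, $1\le p\le\infty$ | $T^{-1}$ | $T^{-2/3}$ |
| box $+$ $\ell_1$ ball | $T^{-1}$ | $T^{-2/3}$ |
| any other polytope | $T^{-1/2}$ | $T^{-1/2}$ |
| nuclear-norm ball | $T^{-1/2}$ | $T^{-1/2}$ |
| arbitrary convex body | $\omega(1/T)$ | $T^{-1/2}$ |

## 2 Quantization Noise and the Constraint Set

Fix an integer $s\ge1$. The $s$-Partition Encoding $Q_s(g)$ of Zhang et al. (2019) rounds each coordinate of $g$, independently and without bias, to one of its two neighbors in $(\|g\|_\infty/s)\mathbb Z$. Grid values are unchanged, and $Q_s(0)=0$. We identify a message with its decoded vector, so a coordinate rounded to zero carries no sign. The case $s=1$ is the ternary Sign Encoding.

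**Assumption 1.** The set $\mathcal K\subset\mathbb R^d$, $d\ge2$, is compact and convex, with nonempty interior and Euclidean diameter $D$.

For $g\in\mathbb R^d$ and $u\in\mathcal K$, define
$$
h(g)=\max_{v\in\mathcal K}\langle -g,v\rangle,\qquad \mathcal G_g(u)=\langle g,u\rangle+h(g)\ge0 .
$$
Thus $\mathcal G_{\nabla f(x)}(x)$ is the FW gap, an upper bound on $f(x)-f^*$. Let
$$
\Delta_i(g,t)=h(g+te_i)+h(g-te_i)-2h(g),\qquad t\ge 0 .
$$
When $\|g\|_\infty=1$, let $\mu_i(g)$ be the distance from $g_i$ to $\frac1s\mathbb Z$. The rounding variance of coordinate $i$ is within a factor two of $\mu_i(g)/s$. The *quantization modulus* of $\mathcal K$ is
$$
\omega(\tau)=D\tau+\sup\big\{\Delta_i(g,t):\ \|g\|_\infty=1,\ i\in[d],\ t^2\le\tau\mu_i(g)\big\}. \tag{2}
$$
It measures how much $h$ bends across perturbations that about $1/\tau$ messages cannot detect.

**Lemma 1.** For $\tau\ge0$ and $\lambda\ge1$, we have $D\tau\le\omega(\tau)\le D(\tau+\sqrt\tau)$ and $\omega(\lambda\tau)\le6\lambda\,\omega(\tau)$.

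Call $\hat g$ a *$\kappa$-estimate* of $g$ if each $\hat g_i$ is the mean of a distribution whose relative entropy with respect to the law of $Q_s(g)_i$ is at most $\kappa$. By Chernoff's bound, the average of $n$ independent encodings is a $\kappa$-estimate with probability at least $1-2de^{-n\kappa}$.

**Lemma 2.** Let $\|g\|_\infty\le1$ and let $\hat g$ be a $\kappa$-estimate of $g$. For all $\theta\in(0,1]$ and $u,v\in\mathcal K$,
$$
|\langle\hat g-g,u-v\rangle|\le\theta\Big(\mathcal G_g(u)+\mathcal G_g(v)+2\omega(2d^2\kappa/\theta^2)\Big).
$$

**Remark 1.** Lemma 2 is an analogue of the Bernstein condition in statistical learning (Bartlett and Mendelson, 2006). It controls the noise by the FW gap, which can be as large as the square root of $f(x)-f^*$. Overcoming this loss is the main difficulty in the next section.

## 3 Optimization with Rounded Gradients

**Assumption 2.** The function $f$ is convex and $L$-smooth on $\mathcal K$, and $\|\nabla f\|_\infty\le1$ on $\mathcal K$.

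The last condition is a normalization. Let $R_T$ be the infimum, over all randomized algorithms for (1) that receive $T$ messages $Q_s(\nabla f(x_t))$, of the worst expected error under Assumption 2. Unless stated otherwise, constants may depend on $\mathcal K$, $d$, $L$ and $s$.

Our optimal algorithm is a center-of-gravity method. A noisy gradient taken at the center $y$ could cut off the solution. We therefore first minimize $f$ over the shrunken set $(1-r)y+r\mathcal K$ and take the gradient there. That gradient separates $y$ from the solution by a fraction of order $r$ of the gap at $y$, and by Lemma 2 this margin survives the noise. The shrunken problem is of the same kind as the original, so we solve it recursively. On a small enough set, one FW step suffices.

Subproblems over shrunken sets are the basis of the contracting-point methods of Doikov and Nesterov (2023). Nesting them is related in spirit to recursive regularization (Allen-Zhu, 2018).

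Given $\tau\in(0,1)$ and a depth $k\ge1$, set
$$
r=\Big(\frac{\tau}{1+LD}\Big)^{1/k},\quad \theta=\frac r{12},\quad \delta_j=4^{j+1}\omega(\tau),
$$
$$
N=\Big\lceil3d\ln\frac{\sqrt d}{r\tau}\Big\rceil+1,\quad n=\Big\lceil\frac{2d^2}{\theta^2\tau}\ln\frac{2d(2N)^k}{\tau}\Big\rceil .
$$
To *estimate* a gradient means to average $n$ fresh encodings of it.

> **Algorithm 1: Nested Quantized Frank-Wolfe**
>
> **Output:** $\mathrm{Solve}(k,\mathrm{id})$, where $\mathrm{Solve}(j,A)$ is defined for a homothety $A:\mathcal K\to\mathcal K$ as follows.
>
> 1. If $j=0$, obtain an estimate $\hat g$ of $\nabla f$ at any point of $A\mathcal K$, and return a minimizer of $\langle\hat g,\cdot\rangle$ over $\mathcal K$.
> 2. Otherwise set $P\gets\mathcal K$ and repeat $N$ times:
>    - Let $y$ be the centroid of $P$, and let $B(u)=(1-r)y+ru$.
>    - Set $u\gets\mathrm{Solve}(j-1,A\circ B)$ and $x\gets B(u)$.
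>    - Obtain an estimate $\hat g$ of $\nabla f(Ax)$.
>    - If $\mathcal G_{\hat g}(y)\le3\delta_{j-1}$, return $x$. Otherwise set $P\gets\{z\in P:\langle\hat g,z-y\rangle\le0\}$.
> 3. Return any point of $\mathcal K$.

**Theorem 1 (Optimal rate).** Under Assumptions 1 and 2, there are constants $c,C>0$ such that for all large $T$,
$$
c\,\omega(1/T)\ \le\ R_T\ \le\ \omega(1/T)\exp\big(C\sqrt{\ln T\,\ln\ln T}\big).
$$
The lower bound holds for linear objectives, and Algorithm 1 attains the upper bound.

Theorem 1 counts messages. Algorithm 1 computes centroids, so its steps are more expensive than FW steps. Describing a minimax rate by a modulus goes back to Donoho and Liu (1991). Here it reduces the problem to a calculation with $h$.

The grid $\frac1s\mathbb Z^d$ divides the boundary of $[-1,1]^d$ into closed $(d-1)$-dimensional cubes, which we call *cells*. A polytope is *aligned* if $h$ is affine on every cell.

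**Theorem 2 (Classification).**

1. Every $\ell_p$ ball, $1\le p\le\infty$, and every aligned polytope has $\omega(\tau)=O(\tau)$. Hence $R_T=T^{-1+o(1)}$.
2. Every other polytope, and the nuclear-norm ball of matrices of size at least $2\times2$, has $\omega(\tau)=\Theta(\sqrt\tau)$ as $\tau\to0$. Hence $R_T=T^{-1/2+o(1)}$.
3. For $s=1$ and $d\ge3$, a polytope is aligned if and only if it is the Minkowski sum of an axis-parallel box and an $\ell_1$ ball, either of which may be degenerate.
4. For each $\alpha\in(1/2,1]$, some rotated planar $\ell_p$ ball has $R_T=T^{-\alpha+o(1)}$.

**Remark 2.** Suppose the encoder normalizes by $\|g\|_2$ instead. On the unit $\ell_1$ ball, take the linear objectives $g^+=(1,1-t,0,\dots)$ and $g^-=(1-t,1,0,\dots)$. They have the same norm, and $\mathcal G_{g^+}+\mathcal G_{g^-}\ge t$ everywhere. Since $s/\sqrt2$ is not an integer, their encodings have relative entropy $O(t^2)$. Taking $t=c/\sqrt T$ in the two-point bound of Appendix C shows that every algorithm has error $\Omega(T^{-1/2})$.

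## 4 Stochastic Optimization

We now return to S-QFW, with $M$ workers and one linear minimization per round.

**Assumption 3.** The stochastic gradient $g_t^m(x)$ of worker $m$ in round $t$ is a measurable function of $x$ and a seed. The seeds are independent across workers and rounds. For all $x\in\mathcal K$,
$$
\mathbb E g_t^m(x)=\nabla f(x),\qquad \mathbb E\|g_t^m(x)-\nabla f(x)\|_2^2\le\sigma^2,\qquad \|g_t^m(x)\|_\infty\le1 .
$$

We make two changes to the original method. The momentum weight equals the step size $2/(t+3)$ instead of $2/(t+3)^{2/3}$, and the common initial state is random.

> **Algorithm 2: S-QFW with matched momentum**
>
> **Input:** a set $\mathcal K_0\subseteq\mathcal K$ with $\operatorname{vol}\mathcal K_0\ge(2d)^{-d}\operatorname{vol}\mathcal K$, and quantization levels $s_1,s$.
>
> Draw $(x_1,\bar g_0)$ uniformly from $\mathcal K_0\times[-1,1]^d$. For $t=1,\dots,T$, with $\eta_t=2/(t+3)$:
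>
> 1. Each worker $m$ sends $q_t^m=Q_{s_1}(g_t^m(x_t))$.
> 2. The master broadcasts $\hat g_t=Q_s\big(\frac1M\sum_mq_t^m\big)$.
> 3. The workers set $\bar g_t=(1-\eta_t)\bar g_{t-1}+\eta_t\hat g_t$.
> 4. They compute $v_t=\arg\min_{v\in\mathcal K}\langle\bar g_t,v\rangle$ and $x_{t+1}=(1-\eta_t)x_t+\eta_tv_t$.

A suitable simplex $\mathcal K_0$ can be found with $2d$ linear minimizations (Appendix F).

Matched weights are known for exact gradients (Nesterov, 2018; Li et al., 2021). With noise, their analysis leaves the correlation between $\hat g_t-\nabla f(x_t)$ and $v_t$. We bound this correlation by mutual information, following Russo and Zou (2016) and Xu and Raginsky (2017). The information terms telescope because steps 3 and 4 are invertible and scale volume by a fixed factor. The analogous conservation of entropy in alternating play is observed by Feng et al. (2024).

**Lemma 3.** Let $z_t$ collect all the randomness of round $t$, and let $I_t=I\big(z_t;(x_t,\bar g_t)\big)$. Then $\sum_{t=1}^TI_t\le4d\ln(2dT)$.

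**Theorem 3 (Every set).** Under Assumptions 1 to 3, Algorithm 2 satisfies
$$
\mathbb E f(x_{T+1})-f^*\le\frac{12\sqrt d\,D}{T^2}+\frac{2LD^2}{T}+4D\Big(\frac{2\sigma+1/s_1}{\sqrt M}+\frac1s\Big)\sqrt{\frac{d\ln(2dT)}{T}} .
$$

Combining Lemma 1 and Theorem 1 of Zhang et al. (2019) bounds the cost of the master's rounding by $O\big(D\sqrt d/(sT^{1/3})\big)$. Theorem 3 improves the exponent and keeps the dependence on $D$, $d$ and $s$, up to the logarithm. Our sampling term carries an additional $\sqrt d$, so the earlier bound can be smaller when sampling noise dominates in high dimension.

**Remark 3.** The rounding term is optimal up to the logarithm. For all $d\ge3$, $s$ and $T$, some body has $R_T\ge cD\sqrt d/(s\sqrt T)$ with a universal $c>0$ (Appendix F).

**Theorem 4 (Fast sets).** Let Assumptions 1 and 2 hold and let $\omega(\tau)=O(\tau)$. If the master's average is exact, so that $\hat g_t=Q_s(\nabla f(x_t))$, then Algorithm 2 satisfies
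$$
\mathbb E f(x_{T+1})-f^*=O\big((\ln T/T)^{2/3}\big).
$$

The algorithm thus beats $T^{-1/2}$ on all the sets of Theorem 2(1) without any tuning.

## 5 Conclusion

The cost of Partition Encoding depends on where the support function of the constraint set bends relative to the rounding grid. This determines the optimal exponent on every convex body. With matched momentum, S-QFW attains that exponent whenever it equals $1/2$. Two questions remain open: whether the factor $T^{o(1)}$ in Theorem 1 can be made polylogarithmic, and whether steps as cheap as those of Algorithm 2 can reach the exponent $1$ on the $\ell_1$ ball.

## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Subadditivity of $h$ gives $\Delta_i(g,t)\le t\,(h(e_i)+h(-e_i))\le tD$. Since $\mu_i\le1$, the first claim follows. It also follows that every triple $(g,i,t)$ admissible in (2) satisfies
$$
\Delta_i(g,t)\le2D\tau\qquad\text{or}\qquad 0<t\le\mu_i(g)/2 . \tag{3}
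$$
Indeed, $\mu_i(g)\le4\tau$ gives $t\le2\tau$, and $\mu_i(g)>4\tau$ gives $t\le\mu_i(g)/2$.

In the second case of (3), $|g_i|<1$, so another coordinate attains the norm. Every point between $g-te_i$ and $g+te_i$ then has $\ell_\infty$ norm one and has $\mu_i\ge\mu_i(g)/2$. For every positive integer $m$,
$$
\Delta_i(g,t)=\sum_{|j|<m}(m-|j|)\,\Delta_i\Big(g+\frac{jt}{m}e_i,\frac tm\Big), \tag{4}
$$
and the weights sum to $m^2$.

Now take a triple admissible for $\lambda\tau$, and let $m=\lceil\sqrt{2\lambda}\rceil$, so that $m^2\le6\lambda$. Either $\Delta_i(g,t)\le2D\lambda\tau$, or every term of (4) is admissible for $\tau$ and $\Delta_i(g,t)\le6\lambda(\omega(\tau)-D\tau)$. Adding $D\lambda\tau$ gives at most $6\lambda\omega(\tau)$ in both cases. ∎

*Proof of Lemma 2.* By homogeneity, it suffices to treat $\|g\|_\infty=1$. The less likely value of $Q_s(g)_i$ has probability $p=s\mu_i(g)$. Let $p'$ be its probability under the distribution defining $\hat g_i$. Binary relative entropy is at least $(p'-p)^2/(2\max\{p,p'\})$, so $|p'-p|\le\sqrt{2\kappa p}+2\kappa$. Therefore
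$$
|\hat g_i-g_i|=|p'-p|/s\le\sqrt{2\kappa\mu_i(g)}+2\kappa .
$$

Put $\tau=2d^2\kappa/\theta^2$ and $t=\sqrt{\tau\mu_i(g)}=(d/\theta)\sqrt{2\kappa\mu_i(g)}$. Testing the maxima $h(g\pm te_i)$ at $u$ and $v$, in both orders, gives
$$
t\,|u_i-v_i|\le\mathcal G_g(u)+\mathcal G_g(v)+\Delta_i(g,t).
$$
Multiplying by $\theta/d$ and summing over $i$, we obtain
$$
|\langle\hat g-g,u-v\rangle|\le\theta\big(\mathcal G_g(u)+\mathcal G_g(v)+\omega(\tau)\big)+2\kappa dD .
$$
Finally, $2\kappa dD=\theta^2\tau D/d\le\theta\omega(\tau)$. ∎

## Appendix B. Proof of the Upper Bound in Theorem 1

Write $\delta=2\omega(\tau)$, so that $\delta_0=2\delta$ and $\delta\ge2D\tau$. The algorithm makes at most $(2N)^k$ estimates. By the choice of $n$ and a union bound, with probability at least $1-\tau$ all of them are $\kappa$-estimates with $\kappa=\theta^2\tau/(2d^2)$. We work on this event. By Lemma 2, each estimate $\hat g$ of a gradient $g$ satisfies
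$$
|\langle\hat g-g,u-v\rangle|\le\theta\big(\mathcal G_g(u)+\mathcal G_g(v)+\delta\big)\qquad\text{for all }u,v\in\mathcal K. \tag{5}
$$

Let $v$ and $\hat v$ minimize $\langle g,\cdot\rangle$ and $\langle\hat g,\cdot\rangle$ over $\mathcal K$. For $y\in\mathcal K$, (5) gives
$$
\mathcal G_{\hat g}(y)\ge\langle\hat g,y-v\rangle\ge(1-\theta)\mathcal G_g(y)-\theta\delta, \tag{6}
$$
$$
\mathcal G_{\hat g}(y)=\langle\hat g,y-\hat v\rangle\le(1+\theta)\mathcal G_g(y)-(1-\theta)\mathcal G_g(\hat v)+\theta\delta\le(1+\theta)\mathcal G_g(y)+\theta\delta. \tag{7}
$$

In a call $\mathrm{Solve}(j,A)$, the homothety $A$ has ratio $r^{k-j}$. We prove by induction on $j$ that the returned point $w$ satisfies
$$
\mathcal G_{\nabla f(Aw)}(w)\le\delta_j. \tag{8}
$$

**Base case.** Here $\mathcal G_{\hat g}(w)=0$, so (6) gives $\mathcal G_g(w)\le\delta$. The gradients $g$ and $\nabla f(Aw)$ differ by at most $Lr^kD$ in Euclidean norm. This changes the gap by at most $Lr^kD^2\le D\tau\le\delta$, which proves (8).

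**Inductive step.** Write $\delta'=\delta_{j-1}\ge\delta$, and recall that $\theta\le1/12$. Consider one pass through the loop, and put $g=\nabla f(Ax)$ and $\Gamma=\mathcal G_g(y)$. The induction hypothesis gives $\mathcal G_g(u)\le\delta'$. Since $\mathcal G_g$ is affine,
$$
\mathcal G_g(x)\le(1-r)\Gamma+r\delta'. \tag{9}
$$
If the test succeeds, (6) gives $\Gamma\le(3+\theta)\delta'/(1-\theta)\le4\delta'$. Then (9) proves (8).

If the test fails, (7) gives $\Gamma\ge(3-\theta)\delta'/(1+\theta)\ge2\delta'$. Fix a minimizer $u^*$ of $f\circ A$ over $\mathcal K$. By convexity, $\langle g,u^*-x\rangle\le0$, so (9) yields
$$
\mathcal G_g(u^*)\le\mathcal G_g(x)\le(1-r/2)\Gamma .
$$
Let $\lambda=r\tau/\sqrt d$ and $P^*=(1-\lambda)u^*+\lambda\mathcal K$. Since $\mathcal G_g\le\sqrt d\,D$ on $\mathcal K$, every $z\in P^*$ has
$$
\mathcal G_g(z)\le(1-r/2)\Gamma+rD\tau\le(1-r/4)\Gamma .
$$
Applying (5),
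$$
\langle\hat g,z-y\rangle\le-\frac{r\Gamma}4+\theta(2\Gamma+\delta)\le-\frac{r\Gamma}4+\frac r{12}\cdot\frac{5\Gamma}2<0 .
$$
Thus no cut removes a point of $P^*$, and $\operatorname{vol}P\ge\lambda^d\operatorname{vol}\mathcal K$ throughout the call.

By Grünbaum (1960), a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e<e^{-1/3}$ of its volume. The test can therefore fail at most $3d\ln(1/\lambda)<N$ times. Hence it eventually succeeds, and (8) follows.

**Choice of parameters.** Taking $j=k$ in (8) and including the failure event, the expected error is at most
$$
\delta_k+\tau\sqrt d\,D\le(4^{k+1}+\sqrt d)\,\omega(\tau).
$$
Let $\ell=\ln(1/\tau)$ be large and take $k=\lceil\sqrt{\ell/\ln\ell}\rceil$. Then $N=O(\ell)$, and each of $1/r$, $4^k$ and $(2N)^k$ is $\exp(O(\sqrt{\ell\ln\ell}))$. The number of messages is at most
$$
n(2N)^k\le\tau^{-1}\exp\big(C_0\sqrt{\ell\ln\ell}\big)
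$$
for a constant $C_0$. For large $T$, the choice $\tau=T^{-1}\exp(C_0\sqrt{\ln T\ln\ln T})$ keeps this below $T$. Lemma 1 gives $\omega(\tau)\le6T\tau\,\omega(1/T)$, which completes the proof. ∎

## Appendix C. Proof of the Lower Bound in Theorem 1

For a linear objective, the law of the messages does not depend on the queries. Suppose that the laws of $T$ encodings of $g^+$ and of $g^-$ are within total variation $1/2$. Every $x\in\mathcal K$ satisfies
$$
\mathcal G_{g^+}(x)+\mathcal G_{g^-}(x)\ge S:=h(g^+)+h(g^-)-h(g^++g^-).
$$
Integrating against the common part of the two output laws, which has mass at least $1/2$, gives $R_T\ge S/4$.

Set $\tau=1/(32sT)$. Consider a triple admissible for $\tau$ with $0<t\le\mu_i(g)/2$, and let $g^\pm=g\pm te_i$. Their encodings differ only in coordinate $i$. Its two rounding probabilities differ by $2st$, and each probability $p$ satisfies $p(1-p)\ge s\mu_i(g)/4$. Bounding relative entropy by the $\chi^2$ divergence gives at most $16st^2/\mu_i(g)\le1/(2T)$ per message. By Pinsker's inequality, the total variation is at most $1/2$, so
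$$
R_T\ge\Delta_i(g,t)/4 . \tag{10}
$$
Together with (3), this shows $\omega(\tau)\le3D\tau+4R_T$. By Lemma 1, it remains to prove $R_T\ge c/T$.

Restrict $h$ to the plane spanned by $e_1$ and $e_2$. The grid divides the boundary of the square $[-1,1]^2$ into $8s$ segments.

**Case 1: $h$ is not affine on some segment.** Then $\Delta_i(g_0,t_0)>0$ for some $g_0\pm t_0e_i$ in the relative interior of that segment. Apply (4) with $m=\lceil C\sqrt T\rceil$. One of the second differences on the right is at least $\Delta_i(g_0,t_0)/m^2$. For a large enough constant $C$, it meets the conditions of (10), and $R_T\ge c/T$.

**Case 2: $h$ is affine on every segment.** Since $\mathcal K$ has interior, $h$ is not linear on the plane. Hence there is a grid point $g$ of the square such that, on the two adjacent cones, $h$ is the maximum of two distinct linear forms $a_+$ and $a_-$ that agree at $g$.

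Let $g^\pm$ lie on the corresponding segments, at distance $t=1/(2sT)$ from $g$. Under either objective, all $T$ messages equal $g$ with probability $(1-st)^T\ge1/2$. Moreover,
$$
S=\min\big\{(a_+-a_-)(g^+),\ (a_--a_+)(g^-)\big\}
$$
is a fixed positive multiple of $t$. Again $R_T\ge c/T$. ∎

## Appendix D. Proof of Theorem 2

By (3), for upper bounds of order $\tau$ we need only consider $0<t\le\mu_i(g)/2$.

**Part 1.** On an aligned polytope, the segment from $g-te_i$ to $g+te_i$ lies in a cell, so $\Delta_i(g,t)=0$. This covers the $\ell_1$ ball, for which $h=1$ on every cell.

For $p>1$, we have $h=\|\cdot\|_q$ with $1/p+1/q=1$ and $q<\infty$. Along the segment, $h=(a^q+b)^{1/q}$, where $b\ge1$ is fixed and $a\in[\mu_i(g)/2,1]$ is the magnitude of coordinate $i$. The second derivative in $a$ is
$$
(q-1)\,b\,a^{q-2}(a^q+b)^{1/q-2}\le(q-1)/a .
$$
Hence $\Delta_i(g,t)\le2(q-1)t^2/\mu_i(g)\le2(q-1)\tau$.

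**Part 2.** A convex function on a cube that is affine in each variable separately is affine, because it is a polynomial whose Hessian is positive semidefinite with zero diagonal. So if a polytope is not aligned, $h$ fails to be affine along some coordinate segment of a cell. Being piecewise linear, it has a kink at an interior point $g$ of that segment. There $\mu_i(g)>0$ and $\Delta_i(g,t)=ct$ for small $t$, with $c>0$. This gives $\omega(\tau)=\Omega(\sqrt\tau)$, and Lemma 1 gives the matching upper bound.

For the nuclear-norm ball, $h$ is the operator norm, and
$$
\left\|\begin{pmatrix}1&a+t\\-a&1\end{pmatrix}\right\|_{\rm op}=\frac{\sqrt{4+(2a+t)^2}+|t|}{2}.
$$
For irrational $a\in(0,1)$, this is a kink away from the grid. Larger matrices are padded with zeros.

**Part 3.** Suppose $h$ is affine on every cell. Two cells that share an edge parallel to $e_i$ have the same slope in direction $i$. For $d\ge3$, all cells in which $g_i$ ranges over $[0,1]$ are connected through such edges, because the boundary of $[-1,1]^{d-1}$ is connected. The same holds for $[-1,0]$.

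Let $\varphi_i$ be the function on $\mathbb R$ that has these two slopes on the two half-lines and vanishes at zero. It is convex because $h$ is. The function $h(g)-\sum_i\varphi_i(g_i)$ is constant on every cell, so by continuity it equals one constant $c$ on the boundary of the cube. Homogeneity gives
$$
h(g)=c\|g\|_\infty+\sum_i\varphi_i(g_i).
$$
The sum is linear on the positive orthant, so convexity forces $c\ge0$. Each $\varphi_i$ is the support function of an interval. Thus $\mathcal K$ is a box plus the $\ell_1$ ball of radius $c$. Conversely, every such $h$ is affine on cells.

**Part 4.** Let $q=2\alpha\in(1,2]$, and let $g_0=(1,a)$ with $a\in(0,1)$ irrational. Let $U$ rotate $g_0$ onto the first axis, and take the rotated ball with $h(g)=\|Ug\|_q$. Clarkson's inequality
$$
\|x+y\|_q^q+\|x-y\|_q^q\le2\|x\|_q^q+2\|y\|_q^q
$$
implies $\|x+y\|_q+\|x-y\|_q-2\|x\|_q\le2\|y\|_q^q/\|x\|_q^{q-1}$. So $\Delta_i(g,t)=O(t^q)$ uniformly over $\|g\|_\infty=1$.

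The second coordinate of $U(g_0+te_2)$ is a nonzero multiple of $t$. Expanding the norm gives $\Delta_2(g_0,t)=\Theta(t^q)$ as $t\to0$. Since $\mu_2(g_0)>0$, we obtain $\omega(\tau)=\Theta(\tau^\alpha)$. ∎

## Appendix E. Proof of Lemma 3

Let $U_t=(x_t,\bar g_{t-1})$ and $W_t=(x_t,\bar g_t)$, and write $\hat g_t=\hat g_t(x_t,z_t)$. Let $v(\cdot)$ be a measurable choice of linear minimizer. The minimizer is unique for almost every vector, so this choice will not matter. The two halves of round $t$ are the maps
$$
(x,\bar g)\mapsto\big(x,\ (1-\eta_t)\bar g+\eta_t\hat g_t(x,z_t)\big),\qquad
(x,\bar g)\mapsto\big((1-\eta_t)x+\eta_tv(\bar g),\ \bar g\big).
$$
For fixed $z_t$, each is injective with a measurable inverse. By Fubini's theorem, each multiplies Lebesgue measure by $(1-\eta_t)^d$.

By induction, all states have bounded densities on the bounded set $\mathcal K\times[-1,1]^d$, so their differential entropies $H$ are finite. Since $z_t$ is independent of $U_t$,
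$$
H(W_t\mid z_t)=H(U_t)+d\ln(1-\eta_t),\qquad H(U_{t+1})=H(W_t)+d\ln(1-\eta_t).
$$
Therefore
$$
I_t=H(W_t)-H(W_t\mid z_t)=H(U_{t+1})-H(U_t)-2d\ln(1-\eta_t).
$$
The uniform law maximizes entropy, so $H(U_{T+1})-H(U_1)\le d\ln(2d)$. Also,
$$
\prod_{t=1}^T(1-\eta_t)=\frac{6}{(T+2)(T+3)}\ge\frac1{(2T)^2}.
$$
Summing gives $\sum_tI_t\le d\ln(2d)+4d\ln(2T)\le4d\ln(2dT)$. ∎

## Appendix F. Proof of Theorem 3

Fix a minimizer $x^*$, and put $g_t=\nabla f(x_t)$ and $\psi_t=\mathcal G_{\bar g_t}(x^*)\ge0$. Since $\psi_t=\langle\bar g_t,x^*-v_t\rangle$,
$$
\psi_t\le(1-\eta_t)\psi_{t-1}+\eta_t\langle\hat g_t,x^*-v_t\rangle. \tag{11}
$$
Smoothness and convexity give
$$
f(x_{t+1})-f^*\le(1-\eta_t)(f(x_t)-f^*)+\eta_t\langle g_t,v_t-x^*\rangle+\tfrac12LD^2\eta_t^2 .
$$
Add these inequalities, multiply by $(t+2)(t+3)$, and sum over $t$. Both $\psi_0$ and $f(x_1)-f^*$ are at most $\sqrt d\,D$. With $\epsilon_t=\mathbb Ef(x_t)-f^*$, we obtain
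$$
(T+2)(T+3)\,\epsilon_{T+1}\le12\sqrt d\,D+2TLD^2+Y_T, \tag{12}
$$
where
$$
Y_T=\sum_{t=1}^T2(t+2)\,\mathbb E\langle\hat g_t-g_t,x^*-v_t\rangle .
$$

Let $\mathsf P$ be the joint law of $(z_t,W_t)$ and $\mathsf Q$ the product of its marginals, so that $\mathrm{KL}(\mathsf P\|\mathsf Q)=I_t$. The points $x_t$ and $v_t$ are functions of $W_t$. Split $\langle\hat g_t-g_t,x^*-v_t\rangle=\phi_1+\phi_2$, where
$$
\phi_1=\Big\langle\frac1M\sum_mg_t^m(x_t)-g_t,\ x^*-v_t\Big\rangle
$$
is due to sampling and $\phi_2$ is due to rounding. Both have mean zero under $\mathsf Q$.

Under both laws $z_t$ is independent of $x_t$, so $\phi_1$ has second moment at most $\sigma^2D^2/M$. Write $p,q$ for the densities of $\mathsf P,\mathsf Q$ with respect to a common measure. By Cauchy–Schwarz and $\int(\sqrt p-\sqrt q)^2\le I_t$,
$$
\mathbb E_{\mathsf P}\phi_1=\int\phi_1(\sqrt p+\sqrt q)(\sqrt p-\sqrt q)\le2\sigma D\sqrt{I_t/M}.
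$$

For $\phi_2$, fix the state and apply Hoeffding's lemma first to the master's rounding and then to the workers' roundings. This gives
$$
\mathbb E_{\mathsf Q}e^{\lambda\phi_2}\le e^{\lambda^2b^2/2},\qquad b^2=\frac{D^2}4\Big(\frac1{Ms_1^2}+\frac1{s^2}\Big).
$$
The Donsker–Varadhan inequality $\lambda\mathbb E_{\mathsf P}\phi_2\le I_t+\ln\mathbb E_{\mathsf Q}e^{\lambda\phi_2}$, optimized over $\lambda>0$, yields $\mathbb E_{\mathsf P}\phi_2\le b\sqrt{2I_t}$.

With $\nu=(2\sigma+1/s_1)/\sqrt M+1/s$, Cauchy–Schwarz and Lemma 3 now give
$$
Y_T\le2(T+2)\nu D\sum_{t=1}^T\sqrt{I_t}\le4(T+2)\nu D\sqrt{Td\ln(2dT)} .
$$
Substituting into (12) proves the theorem. ∎

**Constructing $\mathcal K_0$.** We follow Betke and Henk (1993). Start from any $u_0\in\mathcal K$. For $i=1,\dots,d$, choose $c_i\ne0$ orthogonal to $u_1-u_0,\dots,u_{i-1}-u_0$, and let $u_i$ maximize $|\langle c_i,u-u_0\rangle|$ over $\mathcal K$. Scale $c_i$ so that this maximum is one. In the coordinates $\langle c_i,x-u_0\rangle$, the set $\mathcal K$ lies in $[-1,1]^d$, and $u_1,\dots,u_d$ form a triangular matrix with diagonal entries $\pm1$. The simplex $\operatorname{conv}\{u_0,\dots,u_d\}$ therefore has at least a fraction $1/(2^dd!)\ge(2d)^{-d}$ of the volume of $\mathcal K$.

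**Proof of Remark 3.** Let $m=\lfloor(d-1)/2\rfloor$. Consider the set of vectors $(0,y_1,-y_1,\dots,y_m,-y_m)$ with $y\in[-1,1]^m$, padded with a zero if needed. Its diameter is $\sqrt{8m}$. Take the linear objective with first coordinate $1$ and $j$-th pair $(\frac1{2s}+\zeta_jt,\frac1{2s})$, where $t=1/(8s\sqrt T)$ and the $\zeta_j$ are independent uniform signs. The error of an output $y$ is $t\sum_j(1+\zeta_jy_j)$.

The sign $\zeta_j$ affects only $T$ Bernoulli variables with parameter $\frac12\pm st$, whose joint laws are within total variation $1/2$ by Pinsker's inequality. Thus $|\mathbb E\zeta_jy_j|\le1/2$, and the expected error is at least $mt/2$. A sufficiently thin neighborhood of this set has interior and retains half of this bound. ∎

## Appendix G. Proof of Theorem 4

We keep the notation of Appendix F, and let $C$ denote constants independent of $T$. Let $\kappa_t$ be the relative entropy of the law of $z_t$ given $W_t$ with respect to its unconditional law, so that $\mathbb E\kappa_t=I_t$. By data processing, $\mathbb E[\hat g_t\mid W_t]$ is a $\kappa_t$-estimate of $g_t$. The hypothesis and Lemma 1 give $\omega(\tau)\le C\tau$ for all $\tau\ge0$. Hence, by Lemma 2, for $\theta\in(0,1/2]$,
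$$
\mathbb E\langle\hat g_t-g_t,x^*-v_t\rangle\le\theta\,\mathbb E\big[\langle g_t,v_t-x^*\rangle+2\mathcal G_{g_t}(x^*)\big]+CI_t/\theta. \tag{13}
$$

We bound the two terms in the bracket. Summing (11) with the weights $(t+2)(t+3)$ and using $\psi_T\ge0$ gives
$$
\sum_{t=1}^T2(t+2)\,\mathbb E\langle g_t,v_t-x^*\rangle\le6\sqrt d\,D+Y_T .
$$
By convexity, $\mathcal G_{g_t}(x^*)\le\mathcal G_{g_t}(x_t)$. An exact FW step of size $\lambda\in[0,1]$ from $x_t$ shows that
$$
\lambda\,\mathcal G_{g_t}(x_t)\le f(x_t)-f^*+\tfrac12LD^2\lambda^2 .
$$
Taking $\lambda^2=(f(x_t)-f^*)/(\sqrt d\,D)$, or $\lambda\to0$ if this vanishes, and applying Jensen's inequality, we get $\mathbb E\,\mathcal G_{g_t}(x^*)\le C\sqrt{\epsilon_t}$.

Now sum (13) with weights $2(t+2)$ and use Lemma 3:
$$
(1-\theta)Y_T\le C+C\theta T\sum_{t=1}^T\sqrt{\epsilon_t}+\frac{CT\ln(2T)}\theta .
$$
Substituting into (12),
$$
\epsilon_{T+1}\le\frac{C\theta}T\sum_{t=1}^T\sqrt{\epsilon_t}+\frac{C\ln(2T)}{\theta T}.
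$$

Let $\beta_t=(\ln(2t)/t)^{1/3}\le1$ and choose $\theta=\beta_T/2$. Suppose that $\epsilon_t\le B\beta_t^2$ for all $t\le T$. Since $\sum_{t\le T}\beta_t\le\frac32T\beta_T$ and $\beta_T^2\le2\beta_{T+1}^2$, we obtain
$$
\epsilon_{T+1}\le C(1+\sqrt B)\,\beta_{T+1}^2 .
$$
For a large enough constant $B$, the right side is at most $B\beta_{T+1}^2$, and the hypothesis holds at $t=1$. The theorem follows by induction. ∎
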